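\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,parskip}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tri}{\triangleq}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mn}{\mathrm{m}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{No Finite Formula of Feedback Capacity for AGN Channels with a Partially Known Initial State: Moving Average Noise and Thomae's Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charalambous, Kourtellaris and Louka \cite{ckl} express the $n$-block feedback capacity of additive Gaussian noise (AGN) channels with state space noise through two Riccati recursions. Under detectability and stabilizability conditions, they reduce the rate of constant gain strategies to algebraic Riccati equations. Sabag, Kostina and Hassibi \cite{skh} later gave a finite convex program for the capacity, assuming that the Riccati recursion of the noise converges to its stabilizing solution.

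We show that no formula of this kind covers all time-invariant noise realizations. The example is $V_t=\rho^2W_t-2\rho\cos\theta\,W_{t-1}+W_{t-2}$, $0<\rho<1$, started from $W_{-1}=0$. This noise is stationary from its second sample on, but its filter is nonminimum phase and its initial state covariance is singular. As $\rho\to0$, its feedback capacity at unit power is $\log_2(2/\rho)-\frac12\Th(\theta/\pi)+O(\rho^{1/4})$ bits, where $\Th$ is Thomae's function. Hence the capacity is not definable in any o-minimal structure, which excludes every Riccati system and every semidefinite or log-determinant program of fixed size. For fixed $\rho$, a compact interval of angles, and all sufficiently small powers outside a countable set, the capacity is discontinuous at a dense set of angles.

On the same family, asymptotically stationary or periodic inputs can lose arbitrarily close to half a bit, which is the worst possible, and constant gains can lose more than $0.06$ bit. For moving averages of unbounded order with singular initial covariance, computing the capacity to a prescribed number of digits is $\#P$-hard.
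\end{abstract}

\section{Introduction, Main Results, and Prior Knowledge}

\subsection{The Problem and Main Results}

Consider the AGN channel with noiseless feedback
\begin{align}
Y_t=X_t+V_t,\quad t=1,\ldots,n,\qquad \frac1n\sum_{t=1}^n\E X_t^2\le\kappa. \label{channel}
\end{align}
The noise has a time-invariant partially observable state space (PO-SS) realization \cite[Definition~I.2]{ckl},
\begin{align}
S_{t+1}=AS_t+BW_t,\qquad V_t=CS_t+NW_t,\qquad S_1\in N(0,K_{S_1}),\quad K_{S_1}\succeq0. \label{poss}
\end{align}
Here the $W_t\in N(0,K_W)$ are independent of each other and of $S_1$, and $NK_WN^T>0$.

By \cite[Theorem~II.3]{ckl}, for every $n$ it suffices to use inputs of the form
\begin{align}
X_t=\Lambda_t\big(\hat S_t-\E\{\hat S_t|Y^{t-1}\}\big)+Z_t,\qquad \hat S_t\tri\E\{S_t|V^{t-1}\}, \label{suff}
\end{align}
with independent innovations $Z_t\in N(0,K_{Z_t})$. The rate is then a functional of two difference Riccati equations (DREs). The first governs $\Sigma_t\tri\mathrm{cov}(S_t|V^{t-1})$ and involves only the noise.

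The asymptotic part of \cite{ckl} makes two restrictions. The gains $(\Lambda_t,K_{Z_t})$ are held constant, and detectability and stabilizability conditions force both DREs to converge. The outcome is a finite formula in two algebraic Riccati equations (AREs) \cite[Theorem~III.4]{ckl}.

{\bf Motivation.} A theme of \cite{ckl} is that it matters what the code knows about $S_1$. That paper separates an unknown initial state (Case I) from a known one (Case II), and it also considers an initial state of which only a part is known \cite[Remark~II.4]{ckl}. Its $n$-block formula treats all of these alike. It is natural to ask whether some more elaborate finite formula does the same for the capacity, and whether time-invariant strategies always suffice. We show that both answers are negative.

{\bf Main Results.} Let $W_0,W_1,\ldots$ be independent $N(0,1)$ variables, and let
\begin{align}
V_t=\rho^2W_t-2\rho\cos\theta\,W_{t-1}+W_{t-2},\quad t\ge1,\qquad W_{-1}=0,\quad\rho\in(0,1),\quad\theta\in(0,\pi). \label{ma2}
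\end{align}
This is a three-tap filter switched on one step before transmission begins. Its covariance matrix differs from a banded Toeplitz matrix only in the $(1,1)$ entry. Thomae's function is defined by $\Th(j/q)=1/q$ for a fraction in lowest terms, and $\Th(x)=0$ for irrational $x$. Logarithms are natural.

1) For $\rho\le10^{-4}$ and every $\theta$, the feedback capacity at $\kappa=1$ satisfies
\begin{align}
\Big|C^{fb}(1)-\log\frac2\rho+\frac{\log2}{2}\,\Th\Big(\frac\theta\pi\Big)\Big|\le13\rho^{1/4} \label{thomae}
\end{align}
(Theorem~\ref{thm_thomae}). Consequently $C^{fb}$ has no finite formula in the sense of Definition~\ref{def_formula}, already for state dimension two (Corollary~\ref{cor_noformula}).

2) Fix any $\rho\in(0,1)$ and a compact interval of angles. For all sufficiently small $\kappa$ outside a countable set, $C^{fb}(\kappa)$ is continuous at every irrational $\theta/\pi$ and discontinuous on a dense set of rational ones (Theorem~\ref{thm_dense}).

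3) Over all realizations \eqref{poss} and all powers, the supremum of the loss from using asymptotically stationary or periodic inputs is exactly half a bit. It is approached within the family \eqref{ma2} (Theorem~\ref{thm_half}). On this family, constant gains in \eqref{suff} can lose more than $0.06$ bit (Theorem~\ref{thm_gain}).

4) For moving average noise of arbitrary order, with rational data and singular $K_{S_1}$, computing $C^{fb}(1)$ to a prescribed number of digits is $\#P$-hard (Corollary~\ref{cor_hard}).

\subsection{The Capacity and the Noise Model}

We use the feedback codes of Cover and Pombra \cite{cp}. An {\it input} is a process
\[
X_t=\sum_{j<t}B_{t,j}V_j+\overline Z_t,
\]
where $\overline Z$ is zero mean Gaussian and independent of the noise. With $H$ denoting differential entropy, put
\begin{align}
C_n^{fb}(\kappa)\tri\max\big\{H(Y^n)-H(V^n)\big\},\qquad C^{fb}(\kappa)\tri\liminf_{n\to\infty}\frac1nC_n^{fb}(\kappa),
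\end{align}
where the maximum is over inputs that satisfy \eqref{channel}. By \cite[Theorem~1]{cp}, for every $\epsilon>0$ there are codes of rates $\frac1nC_n^{fb}(\kappa)-\epsilon$ with vanishing error probability, and there are none of rates $\frac1nC_n^{fb}(\kappa)+\epsilon$. Thus $C^{fb}(\kappa)$ is the operational feedback capacity. Our results also hold with $\limsup$ in place of $\liminf$.

All our examples belong to one class.

\begin{definition} Moving average noise with one constraint on the initial state\\
\label{def_noise}
Let $d(z)=\sum_{j=0}^md_jz^j$ be a real polynomial with $d_0=1$, $d_m\ne0$ and no zeros in $|z|\le1$. Let $b\in\mathbb R^m$ be a unit vector, and put $b_t=0$ for $t>m$. For independent $N(0,1)$ variables $\tilde D_1,\tilde D_2,\ldots$ define
\begin{align}
\xi\tri\sum_sb_s\tilde D_s,\qquad D_t\tri\tilde D_t-b_t\xi,\qquad V_t\tri\sum_{j=0}^md_jD_{t+j},\quad t\ge1.
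\end{align}
The constraint sequence $f$ and its tails $\tau_t$ are defined by
\begin{align}
\sum_{t\ge1}f_tz^{t-1}=\frac{\sum_sb_sz^{s-1}}{d(z)},\qquad\tau_t\tri\Big(\sum_{s\ge t}f_s^2\Big)^{1/2}. \label{f}
\end{align}
We say that the noise has radius $\rho$ if $\tau_n^{1/n}\to\rho$.
\end{definition}

The fraction in \eqref{f} is not a polynomial, so $\tau_t>0$ for all $t$. The noise has the form \eqref{poss} with $S_t=(D_t,\ldots,D_{t+m-1})^T$ and $W_t=D_{t+m}$. The matrix $A$ is the nilpotent shift, and
\begin{align}
B=(0,\ldots,0,1)^T,\quad C=(d_0,\ldots,d_{m-1}),\quad N=d_m,\quad K_W=1,\quad K_{S_1}=I-bb^T. \label{real}
\end{align}
This realization is stable and minimal. In the notation of \cite[Corollary~III.1]{ckl} we have $B^*=0$, and the eigenvalues of $A^*=A-BC/d_m$ are the zeros of $d$. So detectability and unit circle controllability hold, and stabilizability fails.

\begin{example} The MA$(\rho,\theta)$ noise\\
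\label{ex_ma2}
The noise \eqref{ma2} corresponds to $d(z)=1-2\rho\cos\theta\,z+\rho^2z^2$ and $b=(1,0)^T$, so that $D_1=0$. Here
\begin{align}
f_t=\rho^{t-1}\frac{\sin t\theta}{\sin\theta}. \label{fma2}
\end{align}
Its radius is $\rho$, because $\sin^2x+\sin^2(x+\theta)\ge1-|\cos\theta|$ for all $x$.
\end{example}

\subsection{Method of the Paper}

{\bf Step \# 1.} The constraint $b^TS_1=0$ gives the exact relation $\sum_tf_tV_t=0$. Thus at time $t$ the encoder knows one linear functional of the present and future noise, namely $\sum_{s\ge t}f_sV_s$. For small $\rho$ the noise is almost white, and this functional is almost a multiple of $V_t$ unless $f_t$ is exceptionally small. An encoder of unit power that knows $V_t$ can produce output variance $4$. One that knows nothing about $V_t$ can produce only $2$. The capacity therefore measures the density of the zeros of $f$.

{\bf Step \# 2.} For fixed $\rho$ and small power we solve the optimality conditions exactly, by a contraction in an algebra of asymptotically almost periodic matrices. The solution is analytic in a Lagrange multiplier. A discontinuity in the first Taylor coefficient therefore persists at all but countably many small powers.

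\subsection{Related Literature}

For stationary noise, Kim \cite{kim} proved that stationary inputs suffice. Finite characterizations for rational spectra were developed in \cite{ykt,kim,liuhan,gattami}. The optimality of finite-order Schalkwijk--Kailath schemes was recently completed in \cite{fay,sxh,suhan}.

The most general finite formula known to us is the convex program of Sabag, Kostina and Hassibi \cite{skh}, who also show that time-invariant policies are optimal for possibly nonstationary noise. They assume detectability, unit circle controllability, and convergence of $\Sigma_t$ to the stabilizing solution of the ARE. The noise \eqref{ma2} meets the first two assumptions. Fay and Sabag \cite{fay} also impose an initial condition that makes $\Sigma_t$ converge.

The closest earlier observation is in \cite[Section~III-A]{skh}: for nonminimum phase MA(1) noise, a deterministic initial state changes the capacity. In that example $\Sigma_t$ is constant and the capacity still has a closed form. Periodic and almost periodic Riccati orbits are classical \cite{shayman}. The benefit of aligning the input with noise about which side information is available appears in Lapidoth, Wang and Yan \cite{lwy}, for a rate-limited helper.

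For finite-state channels, obstructions to finite-letter formulas and to computability are given in \cite{elkouss,agarwal,bsp}. Nonanalyticity is used to exclude exact expressions for one-bit MIMO channels in \cite{onebit}. Boche et al.\ \cite{bgsp} prove counting hardness for nonfeedback Gaussian capacity when the spectrum is specified by an algorithm. In our examples the noise is specified by a list of taps, and the nonfeedback capacity is an ordinary water-filling expression.

Section~\ref{sec_unit} treats unit power and derives the two impossibility results. Section~\ref{sec_fixed} treats fixed $\rho$, and Section~\ref{sec_ti} treats time-invariant strategies. The longer proofs are in the Appendix.

\section{Characterization of Feedback Capacity by the Zeros of the Constraint Sequence}
\label{sec_unit}

The main result of this section is Theorem~\ref{thm_density}. We apply it to the MA$(\rho,\theta)$ noise in Section~\ref{sec_thomae}, and to noise of higher order in Section~\ref{sec_hard}.

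\subsection{Notation}

We write $|g|$ and $\langle g,g'\rangle$ for the Euclidean or $\ell^2$ norm and inner product. For a random vector $U$, put $\|U\|\tri(\E|U|^2)^{1/2}$. The lower density of a set $\mathcal T$ of positive integers is $\dens(\mathcal T)$.

For the noise of Definition~\ref{def_noise}, put $\sigma\tri\sum_{j\ge1}|d_j|$. Let $L$ be the upper triangular Toeplitz matrix with $L_{t,t+j}=d_j$, $t\ge1$. Then $V=LD$ and $L^Tf=b$. The process $\tilde V\tri L\tilde D$ is stationary with spectral density $|d(e^{i\omega})|^2$, and $V_t=\tilde V_t$ for $t>m$.

\subsection{Preliminary Properties of the Noise}

\begin{lemma} Constraint, entropy rate, and predictability\\
\label{lem_noise}
For the noise of Definition~\ref{def_noise} the following hold.\\
(a) $\sum_tf_tV_t=0$, and $\|\langle g,V\rangle\|\le(1+\sigma)|g|$ for all $g\in\ell^2$.\\
(b) If the radius is $\rho$, then $\frac1nH(V^n)\to\frac12\log(2\pi e)+\log\rho$.\\
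(c) If $\sigma\le\frac12$ and $t>m$, then $\hat V_t\tri\E\{V_t|V^{t-1}\}$ satisfies $\|\hat V_t\|\le3\sigma+2|f_t|/\tau_t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_noise}.
\end{proof}

The covariance of $V^n$ has an exponentially small eigenvalue, so mean square approximations do not by themselves control entropies. A weak white component in the input removes this difficulty.

\begin{lemma} Entropy under mean square approximation\\
\label{lem_reg}
Let $U,U^*\in\mathbb R^n$ be zero mean and jointly Gaussian. Let $Z\in N(0,I_n)$ be independent of $U$, and let $\epsilon>0$. Then
\[
H(U+\sqrt\epsilon Z)\ge H(U^*)-\frac1{2\epsilon}\|U^*-U\|\,\|U^*+U\|.
\]
\end{lemma}
\begin{proof}
Let $K=K_U+\epsilon I$ and $K^*=K_{U^*}+\epsilon I$. By concavity of $\log\det$,
\[
\log\det K^*-\log\det K\le\tr\big(K^{-1}(K^*-K)\big)=\E\big\{(U^*-U)^TK^{-1}(U^*+U)\big\}.
\]
Now use $K^{-1}\preceq\epsilon^{-1}I$ and $K^*\succeq K_{U^*}$.
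\end{proof}

\subsection{Upper and Lower Bounds at Unit Power}

\begin{theorem} Feedback capacity and the density of zeros\\
\label{thm_density}
Consider the noise of Definition~\ref{def_noise} with radius $\rho$. Suppose that $0<\epsilon\le\frac1{10}$ and $\sigma\le\epsilon^2$. Define
\[
\mathcal Z\tri\{t:f_t=0\},\qquad\mathcal G\tri\{t:\tau_{t+1}\le\epsilon^2|f_t|\}.
\]
Then the following hold.\\
(a) $\displaystyle\limsup_{n\to\infty}\frac1nC_n^{fb}(1)\le\log\frac2\rho-\frac{\log2}2\,\dens(\mathcal Z)+3\epsilon^2$.\\
(b) $\displaystyle\liminf_{n\to\infty}\frac1nC_n^{fb}(1)\ge\log\frac2\rho-\frac{\log2}2\,\big(1-\dens(\mathcal G)\big)-12\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_density}.
\end{proof}

\subsection{Application to the MA$(\rho,\theta)$ Noise}
\label{sec_thomae}

\begin{theorem} Thomae's function as a limit of feedback capacities\\
\label{thm_thomae}
For the MA$(\rho,\theta)$ noise, \eqref{thomae} holds for all $\rho\le10^{-4}$ and all $\theta\in(0,\pi)$.
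\end{theorem}
\begin{proof}
Take $\epsilon=\rho^{1/4}$, so that $\sigma\le3\rho\le\epsilon^2$. By \eqref{fma2}, the set $\mathcal Z$ has density $\Th(\theta/\pi)$. Since $\tau_{t+1}\le2\rho^t/\sin\theta$, the set $\mathcal G$ contains every $t$ with $|\sin t\theta|\ge2\sqrt\rho$.

If $0<|\sin t\theta|<2\sqrt\rho$, then the distance from $t\theta/\pi$ to the nearest integer lies in $(0,\sqrt\rho)$. Such $t$ have density at most $2\sqrt\rho$. This follows from equidistribution if $\theta/\pi$ is irrational, and from counting residues modulo $q$ if $\theta/\pi=j/q$. Hence $\dens(\mathcal G)\ge1-\Th(\theta/\pi)-2\epsilon^2$, and Theorem~\ref{thm_density} gives \eqref{thomae}.
\end{proof}

Next we specify the formulas that this excludes. An expansion of the real field is {\it o-minimal} if every subset of $\mathbb R$ that is first-order definable in it, with real parameters, is a finite union of points and intervals.

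\begin{definition} Finite formula\\
\label{def_formula}
A function of finitely many real variables has a finite formula if its graph is definable in some o-minimal expansion of the real field.
\end{definition}

\begin{remark} Scope of Definition~\ref{def_formula}\\
The real field with $\exp$ is o-minimal \cite{wilkie}. It remains so when restricted analytic functions are added \cite{dmm}. The definition therefore allows any finite combination of algebraic operations, $\exp$, $\log$, matrix equations and inequalities, rank and eigenvalue conditions, and case distinctions. It also allows suprema, infima and limits over finitely many real variables.

For fixed dimensions this covers \cite[Theorem~III.4]{ckl} and the program of \cite{skh}. By \cite{cm} it also covers parametric integrals of semialgebraic functions times logarithms of such functions, for example water-filling over a rational spectrum. It does not cover limits over an integer block length, or infinite-dimensional programs.
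\end{remark}

\begin{corollary} Nonexistence of a finite formula\\
\label{cor_noformula}
For realizations \eqref{poss} with a two-dimensional state, scalar $W_t$ and nilpotent $A$, the function $(A,B,C,N,K_W,K_{S_1})\mapsto C^{fb}(1)$ has no finite formula.
\end{corollary}
\begin{proof}
The realization \eqref{real} of the MA$(\rho,\theta)$ noise is polynomial in $\rho$ and $u=\cos\theta$. A finite formula would make its capacity $c(\rho,u)$ definable, and with it the function
\[
u\longmapsto\lim_{\rho\to0}\big(c(\rho,u)-c(\rho,0)\big)=\frac{\log2}2\Big(\frac12-\Th\Big(\frac{\arccos u}{\pi}\Big)\Big).
\]
The range of this function would be a countably infinite definable set. This contradicts o-minimality.
\end{proof}

\begin{remark} The roles of feedback and of the initial state\\
(a) The effect disappears without feedback. The covariances of $V^n$ and $\tilde V^n$ differ by a matrix of rank one, so their eigenvalues $\lambda_i$ have the same limiting distribution. The largest output entropy without feedback is $\frac12\sum_i\log(2\pi e\max\{\lambda_i,\nu\})$, with water level $\nu\ge\kappa>0$. Its per unit time limit is therefore the same for both noises. By Lemma~\ref{lem_noise}(b), the nonfeedback capacity is $\log(1/\rho)$ plus the water-filling capacity of $|d(e^{i\omega})|^2$. This is continuous in $(\rho,\theta)$.\\
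(b) The singularity of $K_{S_1}$ is essential. If $K_{S_1}$ in \eqref{real} is replaced by a positive definite matrix, then $\Sigma_t$ converges to the stabilizing solution \cite{cgs}, and the formula of \cite{skh} applies.
\end{remark}

\subsection{Application to Noise of Higher Order}
\label{sec_hard}

The zeros of a linear recurrence can encode the satisfying assignments of a Boolean formula. The encoding by residues used below is due to Stockmeyer and Meyer \cite{sm}; see also Blondel and Portier \cite{bp}.

\begin{corollary} Hardness of computing the feedback capacity\\
\label{cor_hard}
The following problem is $\#P$-hard. Given a realization \eqref{real} with rational entries, and an integer $r$ in unary, compute $C^{fb}(1)$ in bits to within $2^{-r}$.
\end{corollary}
\begin{proof}
Counting the satisfying assignments of a 3-CNF formula $\varphi$ is $\#P$-hard \cite{valiant}. Let $\varphi$ have $k$ variables and $\#\varphi$ satisfying assignments. Let $q_1=3,q_2,\ldots,q_k$ be the first $k$ odd primes, and let $M=\prod_iq_i$. We read $t\bmod q_i$ as the value of variable $i$.

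For each variable, take the indicator of $t\bmod q_i\notin\{0,1\}$. For each clause, take the indicator that all its variables have the values that falsify it. These are $\ell$ periodic sequences in all, with periods $m_1,\ldots,m_\ell\le q_k^3$. Their sum $g_t\in\{0,\ldots,\ell\}$ vanishes on a set of density $\#\varphi/M$. Also $g_t\ge1$ whenever $t\equiv2\pmod3$.

Put $\epsilon=1/(200M)$ and $\rho=2^{-h}$, where $h$ is the least integer with $2\ell\rho\le\epsilon^2$. Then
\[
\sum_{t\ge1}g_t(\rho z)^{t-1}=\frac{\beta(z)}{d(z)},\qquad d(z)\tri\prod_{i=1}^{\ell}\big(1-(\rho z)^{m_i}\big),
\]
for a nonzero polynomial $\beta$ with rational coefficients and $\deg\beta<\deg d$. Identify $\beta$ with its coefficient vector, and take $b=\beta/|\beta|$. The realization \eqref{real} is rational and is computable from $\varphi$ in polynomial time.

We have $f_t=\rho^{t-1}g_t/|\beta|$, so the radius is $\rho$. Moreover $\sigma\le(1+\rho)^\ell-1\le2\ell\rho\le\epsilon^2$. If $g_t\ne0$, then $\tau_{t+1}\le2\ell\rho|f_t|$, so $t\in\mathcal G$. Theorem~\ref{thm_density} gives
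\[
\Big|\frac{C^{fb}(1)}{\log2}-\Big(h+1-\frac{\#\varphi}{2M}\Big)\Big|\le\frac{12\epsilon}{\log2}<\frac1{10M}.
\]
An approximation with $r=\lceil\log_2(10M)\rceil$ therefore determines the integer $\#\varphi$.
\end{proof}

The reduction uses polynomially many digits. It makes no claim about approximation to a fixed accuracy.

\section{Asymptotic Analysis for a Fixed Radius}
\label{sec_fixed}

For a given $\rho$, Theorem~\ref{thm_thomae} exhibits at most finitely many discontinuities, and none unless $\rho$ is small. The next theorem shows that at low power they are dense, for every $\rho$.

\begin{theorem} Dense discontinuities of the feedback capacity\\
\label{thm_dense}
Fix $\rho\in(0,1)$ and a compact interval $J\subset(0,\pi)$ of positive length. There is $\kappa_0>0$ such that the following hold for the MA$(\rho,\theta)$ noise with $\theta\in J$.\\
(a) For $\kappa\in(0,\kappa_0)$, the limit of $\frac1nC_n^{fb}(\kappa)$ exists and is real analytic in $\kappa$. It equals $\log(1/\rho)+\sqrt{p(\theta)\kappa}+O(\kappa)$, where $p(\theta)\ge(1-\rho^2)/2$.\\
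(b) For $\kappa\in(0,\kappa_0)$, the function $\theta\mapsto C^{fb}(\kappa)$ on $J$ is continuous wherever $\theta/\pi$ is irrational.\\
(c) There is a dense set $\Theta\subset J$ of rational multiples of $\pi$ such that, for all but countably many $\kappa\in(0,\kappa_0)$, this function is discontinuous at every point of $\Theta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_dense}.
\end{proof}

\begin{remark} The DRE of the noise\\
Step 1 of the proof shows that $\Sigma_t$ has rank one, with range spanned by $(\rho\sin(t-1)\theta,\ \sin t\theta)^T$. This direction does not converge. It visits finitely many points if $\theta/\pi$ is rational, and a dense set otherwise. The entropy rate of the noise is the same in both cases, whereas the feedback capacity depends on the points visited.
\end{remark}

\section{The Loss of Time-Invariant Strategies}
\label{sec_ti}

Two notions of time invariance are discussed in \cite{ckl}. One asks that the joint process be asymptotically stationary. The other asks that the gains in \eqref{suff} be constant. When $\Sigma_t$ oscillates, constant gains can produce nonstationary inputs, so we treat the two notions separately.

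\subsection{Asymptotically Stationary and Periodic Inputs}

The rate of an input process is $\liminf_n\frac1n\{H(Y^n)-H(V^n)\}$, and its power is $\limsup_n\frac1n\sum_{t\le n}\E X_t^2$.

\begin{definition} Asymptotically periodic inputs\\
An input is asymptotically periodic if, for some integer $\ell\ge1$, both $\E X_t^2$ and $\E X_tV_t$ converge along each residue class modulo $\ell$. The supremum of the rates of such inputs with power at most $\kappa$ is denoted by $C^{per}(\kappa)$.
\end{definition}

This class includes every input for which $(X_t,V_t)$ is asymptotically stationary, or asymptotically cyclostationary with any period. Part (a) below is a variant of the half-bit bound of \cite{cp}. It is included to show that part (b) is sharp.

\begin{theorem} The worst case loss is half a bit\\
\label{thm_half}
(a) For every realization \eqref{poss} and every $\kappa>0$, the white input of variance $\kappa$ without feedback has rate at least $C^{fb}(\kappa)-\frac12\log2$. In particular, $C^{fb}(\kappa)-C^{per}(\kappa)\le\frac12\log2$.\\
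(b) For the MA$(\rho,\theta)$ noise with $\rho\le10^{-4}$ and $\theta/\pi$ irrational,
\[
C^{fb}(1)-C^{per}(1)\ge\tfrac12\log2-14\rho^{1/4}.
\]
\end{theorem}
\begin{proof}
(a) Let $K=K_{V^n}\succ0$. For all $v,x\in\mathbb R^n$,
\[
(v+x)^T(K+\kappa I)^{-1}(v+x)=\max_y\big\{2y^T(v+x)-y^TKy-\kappa|y|^2\big\}\le v^TK^{-1}v+|x|^2/\kappa.
\]
Taking expectations gives $\tr((K+\kappa I)^{-1}K_{Y^n})\le2n$. By the arithmetic-geometric mean inequality, $\det K_{Y^n}\le2^n\det(K+\kappa I)$.

(b) Take an asymptotically periodic input of power at most one. Fix a residue class, and let $\E X_tV_t\to c$ and $\|X_t\|\to x$ along it. Since $\theta/\pi$ is irrational, the class has a subsequence along which $\sin t\theta\to0$. Along this subsequence $|f_t|/\tau_t\le|f_t/f_{t+1}|\to0$.

Now $\E X_tV_t=\E X_t\hat V_t$, so Lemma~\ref{lem_noise}(c) gives $|c|\le3\sigma x$. This holds in every residue class. Hence, as $t\to\infty$,
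\[
\E Y_t^2\le(1+\sigma)^2+\|X_t\|^2+6\sigma\|X_t\|+o(1)\le(1+6\sigma)(1+\|X_t\|^2)+o(1).
\]
By $H(Y^n)\le\sum_tH(Y_t)$, Jensen's inequality and Lemma~\ref{lem_noise}(b), the rate is at most $\log(1/\rho)+\frac12\log2+3\sigma$. Compare this with \eqref{thomae}, using $3\sigma\le9\rho\le\rho^{1/4}$.
\end{proof}

\subsection{Constant Gains}

Let $C^{fb,o}(\kappa)$ be the supremum of the rates of the inputs \eqref{suff} with constant $(\Lambda_t,K_{Z_t})$ and power at most $\kappa$. This is the quantity analyzed in \cite[Section~III]{ckl}, except that we require neither DRE to converge.

\begin{theorem} Constant gains are strictly suboptimal\\
\label{thm_gain}
For the MA$(\rho,\pi/2)$ noise, $C^{fb,o}(1)\le\log\frac1\rho+\frac14\log\frac{27}4+O(\rho)$ as $\rho\to0$. Consequently,
\[
\liminf_{\rho\to0}\big(C^{fb}(1)-C^{fb,o}(1)\big)\ge\frac14\log\frac{32}{27},
\]
which exceeds $0.06$ bit.
\end{theorem}
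\begin{proof}
See Appendix~\ref{app_gain}.
\end{proof}

\begin{remark} Comparison with prior literature\\
These examples do not contradict \cite[Theorem~III.4]{ckl} or \cite[Theorem~1]{skh}. They show that the convergence hypotheses there cannot simply be deleted. They also show that the optimality of stationary inputs \cite{kim} can fail when a single entry of a Toeplitz noise covariance is changed.
\end{remark}

\section{Conclusion}

The sequential $n$-block formula of \cite{ckl} holds for every initial covariance, but it has no finite asymptotic counterpart of the same generality. A nonminimum phase moving average of order two, with one coordinate of its initial state known, already has a feedback capacity that depends on the arithmetic of the angle of its zeros. On the same family, constant gains can be strictly suboptimal, and asymptotically stationary inputs can lose arbitrarily close to half a bit. We have not determined the worst case loss of constant gains, nor whether the discontinuities are dense at every power.

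\section{Appendix}

\subsection{Proof of Lemma~\ref{lem_noise}}
\label{app_noise}

Let $\underline d$ and $\overline d$ be the minimum and maximum of $|d|$ on the unit circle. Then $\underline d>0$ and $1-\sigma\le\underline d\le\overline d\le1+\sigma$. The sequence $L^Tg$ is the convolution of $d$ and $g$, so
\begin{align}
\underline d\,|g|\le\|\langle g,\tilde V\rangle\|=|L^Tg|\le\overline d\,|g|,\qquad g\in\ell^2. \label{frame}
\end{align}

(a) We have $\langle g,V\rangle=\langle(I-bb^T)L^Tg,\tilde D\rangle$. This vanishes for $g=f$, and its norm is at most $|L^Tg|$.

(b) The process $V$ has the law of $\tilde V$ given $\xi=0$, and $\xi=\langle f,\tilde V\rangle$ has variance one. Therefore
\[
H(V^n)=H(\tilde V^n|\xi)=H(\tilde V^n)+\tfrac12\log\mathrm{var}(\xi|\tilde V^n).
\]
The conditional variance is the minimum of $\|\langle g,\tilde V\rangle\|^2$ over all $g$ with $g_s=f_s$ for $s>n$. By \eqref{frame} it lies between $\underline d^2\tau_{n+1}^2$ and $\overline d^2\tau_{n+1}^2$. Finally, $d(0)=1$ and $d$ has no zeros in the closed disc. The Kolmogorov--Szeg\H{o} formula thus gives $\frac1nH(\tilde V^n)\to\frac12\log(2\pi e)$.

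(c) Each $V_s$ equals $\tilde V_s$ minus a multiple of $\xi$. Hence $\hat V_t=\langle g,\tilde V\rangle$, where $(g_s)_{s\ge t}$ is proportional to $(f_s)_{s\ge t}$. It follows that $|g_t|\le|g|\,|f_t|/\tau_t$. By \eqref{frame}, $|g|\le2\|\hat V_t\|$. Since $V_t=\tilde V_t$ and $L-I$ has operator norm at most $\sigma$,
\[
\|\hat V_t\|^2=\E\hat V_t\tilde V_t=(LL^Tg)_t\le\sigma|L^Tg|+\sigma|g|+|g_t|\le\Big(3\sigma+2\frac{|f_t|}{\tau_t}\Big)\|\hat V_t\|.
\]

\subsection{Proof of Theorem~\ref{thm_density}}
\label{app_density}

(a) Put $x_t=\|X_t\|$. For every $t$,
\[
\E Y_t^2\le(1+\sigma+x_t)^2\le2(1+6\sigma)(1+x_t^2).
\]
For $t\in\mathcal Z$ with $t>m$, Lemma~\ref{lem_noise}(c) gives $|\E X_tV_t|=|\E X_t\hat V_t|\le3\sigma x_t$. For these $t$,
\[
\E Y_t^2\le(1+\sigma)^2+x_t^2+6\sigma x_t\le(1+6\sigma)(1+x_t^2).
\]
Use $H(Y^n)\le\frac12\sum_t\log(2\pi e\,\E Y_t^2)$. By Jensen's inequality, $\sum_t\log(1+x_t^2)\le n\log2$. Also $\frac12\log(1+6\sigma)\le3\epsilon^2$. Subtracting $H(V^n)$ and applying Lemma~\ref{lem_noise}(b) proves (a).

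(b) Let $Z,Z'$ be independent standard white Gaussian sequences, independent of $\tilde D$. Put $\lambda=1-\epsilon$ and
\[
X_t=\lambda X_t^0+\sqrt\epsilon Z_t,\qquad
X_t^0\tri\begin{cases}-f_t^{-1}\sum_{s<t}f_sV_s,&t\in\mathcal G,\\ Z_t',&t\notin\mathcal G.\end{cases}
\]
For $t\in\mathcal G$, Lemma~\ref{lem_noise}(a) gives $X_t^0-V_t=f_t^{-1}\sum_{s>t}f_sV_s$, so $\|X_t^0-V_t\|\le2\epsilon^2$. Thus $\|X_t^0\|\le1+3\epsilon^2$ for all $t$. Since $\epsilon\le\frac1{10}$,
\[
\E X_t^2\le(1-\epsilon+3\epsilon^2)^2+\epsilon\le(1-0.7\epsilon)^2+\epsilon\le1.
\]

We compare $U_t\tri V_t+\lambda X_t^0$ with
\[
U_t^*\tri\begin{cases}(1+\lambda)\tilde D_t,&t\in\mathcal G,\\ \tilde D_t+\lambda Z_t',&t\notin\mathcal G.\end{cases}
\]
For $t>m$ we have $\|V_t-\tilde D_t\|\le\epsilon^2$. Hence $\|U_t^*-U_t\|\le4\epsilon^2$ and $\|U_t^*+U_t\|\le5$ for such $t$. The $U_t^*$ are independent, with variance at least $4\lambda^2$ on $\mathcal G$ and at least $2\lambda^2$ elsewhere. Lemma~\ref{lem_reg} gives
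\[
\liminf_n\frac1nH(Y^n)\ge\frac12\log(2\pi e)+\frac{1+\dens(\mathcal G)}2\log2+\log\lambda-10\epsilon.
\]
Since $\log\lambda\ge-2\epsilon$, Lemma~\ref{lem_noise}(b) proves (b).

\subsection{Proof of Theorem~\ref{thm_dense}}
\label{app_dense}

{\it Step 1. The information of the encoder.} Let $\mathcal K_t\subset\ell^2$ be the span of the first unit vector and the first $t-1$ rows of $L$. These $t$ vectors are linearly independent and supported on $\{1,\ldots,t+1\}$. Define a matrix $U$ by
\[
U_{t,t+1-j}\tri\frac{\rho^j\sin(t-j)\theta}{\sqrt{N_t}},\quad0\le j\le t,\qquad N_t\tri\sum_{j=0}^t\rho^{2j}\sin^2(t-j)\theta,
\]
with all other entries zero. Note that $\rho^2(1-|\cos\theta|)\le N_t\le(1-\rho^2)^{-1}$.

Row $t$ of $U$ is a unit vector supported on $\{1,\ldots,t+1\}$. It is orthogonal to $\mathcal K_t$, because $U_{t,1}=0$ and $\sin(s-1)\theta-2\cos\theta\sin s\theta+\sin(s+1)\theta=0$. So the map $\Pi$ that projects row $t$ of a matrix onto $\mathcal K_t$, for every $t$, is
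\begin{align}
(\Pi M)_{t,s}=M_{t,s}\mathbf 1\{s\le t+1\}-(MU^T)_{t,t}\,U_{t,s}. \label{Pi}
\end{align}
Since $D_1=0$, every real matrix $M$ with rows in $\ell^2$ has the following two properties.

(i) $((\Pi M)D)_t$ is a linear function of $V^{t-1}$.\\
(ii) $((M-\Pi M)D)_t$ is independent of $V^{t-1}$.

{\it Step 2. An algebra of matrices.} Consider complex sequences $a_t(\theta)$, $t\ge1$, $\theta\in J$, with the supremum norm over $t$ and $\theta$. Let $\mathcal B$ be the closed linear span of the sequences
\[
c(\theta)e^{ilt\theta}\quad(l\in\mathbb Z),\qquad c(\theta)\mathbf 1\{t=t_0\}\quad(t_0\ge1),
\]
where $c$ is continuous on $J$. This is an algebra, and it is invariant under shifts in $t$, with padding by zeros. By the Stone--Weierstrass theorem it contains every sequence $g(t\theta,\theta)+o(1)$, where $g$ is continuous and $2\pi$-periodic in its first argument, and the error terms are continuous in $\theta$ and tend to zero uniformly.

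For $a\in\mathcal B$ the limits
\[
\mn_\theta(a)\tri\lim_{n\to\infty}\frac1n\sum_{t\le n}a_t(\theta),\qquad\mn_\theta^\circ(a)\tri\lim_{\theta'\to\theta,\ \theta'\ne\theta}\mn_{\theta'}(a)
\]
exist. They are linear functionals of norm at most one, and they agree if $\theta/\pi$ is irrational. Indeed, the mean of $c(\theta)e^{ilt\theta}$ is $c(\theta)\mathbf 1\{l\theta\in2\pi\mathbb Z\}$, so these facts hold on the linear span. They pass to uniform limits.

Let $\mathcal A$ consist of the matrices $M$ whose diagonals $M^{(k)}=(M_{t,t+k})_{t\ge1}$, padded by zeros, lie in $\mathcal B$ and satisfy
\[
\|M\|_{\mathcal A}\tri\sum_{k\in\mathbb Z}\|M^{(k)}\|_{\mathcal B}<\infty.
\]
This is a Banach algebra on which transposition is an isometry. Its norm dominates the operator norm of $M$ and of the leading $n\times n$ section $M_n$. The matrices $L$, $L^{-1}$ and $U$ belong to $\mathcal A$, where $(L^{-1})_{t,t+k}=f_{k+1}$. By \eqref{Pi}, $\Pi$ acts on $\mathcal A$ with norm at most $c_\Pi\tri1+\|U\|_{\mathcal A}^2$.

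We apply $\mn_\theta$ and $\mn_\theta^\circ$ to a matrix through its main diagonal. Means are shift invariant, so $\mn_\theta(MM')=\mn_\theta(M'M)$.

For fixed $\theta$, write $\simeq$ if two $n\times n$ matrices differ by $o(\sqrt n)$ in Frobenius norm, as in \cite{gray}. Use the same symbol if two random $n$-vectors differ by $o(\sqrt n)$ in $\|\cdot\|$. For $M\in\mathcal A$,
\[
\sum_{t\le n<s}|M_{t,s}|^2\le\sum_{k\ge1}\min\{k,n\}\,\|M^{(k)}\|_{\mathcal B}^2=o(n).
\]
The sequences $D$ and $\tilde D$ differ in one coordinate. Hence, for real $M,M'\in\mathcal A$,
\begin{align}
(MM')_n\simeq M_nM_n',\qquad(MD)^n\simeq M_n\tilde D^n. \label{sections}
\end{align}

{\it Step 3. The candidate input.} Put $a=\|L^{-1}\|_{\mathcal A}\ge1$ and $\mu_0=1/(8c_\Pi a^2)$. For complex $\mu$ with $|\mu|<\mu_0$, consider the equation
\begin{align}
G=\mu\,\Pi\big((L+G)^{-T}\big). \label{fix}
\end{align}
It is a time-varying analog of the orthogonality condition in \cite{kim}.

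On the ball $\|G\|_{\mathcal A}\le1/(2a)$ we have $\|(L+G)^{-1}\|_{\mathcal A}\le2a$. The right side of \eqref{fix} therefore maps this ball into itself, with Lipschitz constant at most $4a^2c_\Pi|\mu|\le\frac12$. The iterates starting from $0$ converge uniformly to a solution $G(\mu)$. This solution is holomorphic in $\mu$, and real for real $\mu$. Define
\[
F\tri L+G,\qquad Q\tri L^{-1}G,\qquad P_\theta(\mu)\tri\mn_\theta(GG^T),\qquad R_\theta(\mu)\tri\sum_{k\ge1}\frac{(-1)^{k-1}}k\,\mn_\theta(Q^k).
\]
Define $P_\theta^\circ$ and $R_\theta^\circ$ in the same way from $\mn_\theta^\circ$. Since $\|G\|_{\mathcal A}\le\frac12$ and $\|Q\|_{\mathcal A}\le\frac12$, all four functions are holomorphic and bounded by one on $|\mu|<\mu_0$.

{\it Step 4. Optimality of the candidate.} Fix $\theta$ and $\mu\in(0,\mu_0)$. By (i), $X^*\tri GD$ is an input, and $\frac1n\|X^{*,n}\|^2\to P_\theta(\mu)$. Its output is $FD$.

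Put $\Phi_n\tri L_n(I_n+Q_n)$. We have $\det L_n=1$ and $L_n^{-1}=(L^{-1})_n$, so $\Phi_n^{-1}$ has operator norm at most $2a$. Applying \eqref{sections} term by term to the geometric and logarithmic series gives
\begin{align}
\Phi_n\simeq F_n,\qquad\Phi_n^{-1}\simeq(F^{-1})_n,\qquad\frac1n\log\det\Phi_n\to R_\theta(\mu). \label{Phi}
\end{align}

For the lower bound, add an independent white component of arbitrarily small variance to $X^*$. Apply Lemma~\ref{lem_reg} to the pair $(FD)^n\simeq\Phi_n\tilde D^n$. With Lemma~\ref{lem_noise}(b), this yields
\begin{align}
\liminf_n\frac1nC_n^{fb}(\kappa)\ge\log\frac1\rho+R_\theta(\mu)\qquad\text{for }\kappa>P_\theta(\mu). \label{low}
\end{align}

For the upper bound, take any input with $\|X^n\|^2\le n\kappa$, and put $\Delta=X^n-X^{*,n}$. Then $\|\Delta\|^2=O(n)$ and $\Phi_n^{-1}Y^n\simeq\tilde D^n+\Phi_n^{-1}\Delta$. Also $\Phi_n^{-T}\tilde D^n\simeq(F^{-T}D)^n$. Hence, uniformly in the input,
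\[
\|\Phi_n^{-1}Y^n\|^2=n+2\sum_{t\le n}\E\big\{\Delta_t(F^{-T}D)_t\big\}+\|\Phi_n^{-1}\Delta\|^2+o(n).
\]
The variable $\Delta_t$ depends only on $V^{t-1}$ and on randomness independent of the noise. So (ii) and \eqref{fix} give $\E\{\Delta_t(F^{-T}D)_t\}=\mu^{-1}\E\Delta_tX_t^*$. Moreover $\|\Phi_n^{-1}\Delta\|^2\le4a^2\|\Delta\|^2\le\mu^{-1}\|\Delta\|^2$. Therefore
\[
\|\Phi_n^{-1}Y^n\|^2\le n+\mu^{-1}\big(\|X^n\|^2-\|X^{*,n}\|^2\big)+o(n).
\]
Comparison with the standard Gaussian density gives
\[
H(Y^n)\le\log\det\Phi_n+\frac n2\log(2\pi e)+\frac12\big(\|\Phi_n^{-1}Y^n\|^2-n\big).
\]
Together with \eqref{Phi} and Lemma~\ref{lem_noise}(b), this proves
\begin{align}
\limsup_n\frac1nC_n^{fb}(\kappa)\le\log\frac1\rho+R_\theta(\mu)+\frac{\kappa-P_\theta(\mu)}{2\mu}. \label{up}
\end{align}

{\it Step 5. Proof of (a) and (b).} We have $G=\mu G_1+O(\mu^2)$, where $G_1\tri\Pi(L^{-T})$. Put
\[
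p_t\tri(G_1G_1^T)_{t,t},\qquad p(\theta)\tri\mn_\theta(G_1G_1^T),\qquad p^\circ(\theta)\tri\mn_\theta^\circ(G_1G_1^T).
\]
Since $\Pi$ is an orthogonal projection on each row, $(G_1L^{-1})_{t,t}=p_t$. Hence
\begin{align}
P_\theta(\mu)=p(\theta)\mu^2+O(\mu^3),\qquad R_\theta(\mu)=p(\theta)\mu+O(\mu^2). \label{taylor}
\end{align}
The same holds for $P_\theta^\circ$ and $R_\theta^\circ$, with $p^\circ(\theta)$ in place of $p(\theta)$.

Row $t$ of $L^{-T}$ has norm at least one and is supported on $\{1,\ldots,t\}$. By the Cauchy--Schwarz inequality, $p_t\ge U_{t,t+1}^2\ge(1-\rho^2)\sin^2t\theta$. So $p$ and $p^\circ$ are both at least $p_*\tri(1-\rho^2)/2$.

By Cauchy's estimates there is $\mu_1\in(0,\mu_0)$, independent of $\theta$, such that the derivatives of $P_\theta$ and $P_\theta^\circ$ are at least $p_*\mu$ on $[0,\mu_1]$. Put $\kappa_0=p_*\mu_1^2/2$, and let $\kappa\in(0,\kappa_0)$. Use \eqref{up} at $\mu=P_\theta^{-1}(\kappa)$, and use \eqref{low} as $\mu$ increases to this value. We obtain
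\[
\lim_n\frac1nC_n^{fb}(\kappa)=\log\frac1\rho+R_\theta\big(P_\theta^{-1}(\kappa)\big).
\]
With \eqref{taylor}, this proves (a).

As $\theta'\to\theta$ with $\theta'\ne\theta$, we have $P_{\theta'}\to P_\theta^\circ$ and $R_{\theta'}\to R_\theta^\circ$ pointwise. The convergence is uniform on $[0,\mu_1]$, because the derivatives are uniformly bounded. So the capacity at $\theta'$ tends to
\[
C^\circ(\kappa)\tri\log\frac1\rho+R_\theta^\circ\big((P_\theta^\circ)^{-1}(\kappa)\big)=\log\frac1\rho+\sqrt{p^\circ(\theta)\kappa}+O(\kappa).
\]
For irrational $\theta/\pi$ this is the capacity at $\theta$, which proves (b).

Let $\Theta\tri\{\theta\in J:p(\theta)\ne p^\circ(\theta)\}$, a set of rational multiples of $\pi$. For $\theta\in\Theta$, the difference $C^{fb}(\kappa)-C^\circ(\kappa)$ is real analytic on $(0,\kappa_0)$ and is not identically zero. It therefore has countably many zeros. Since $\Theta$ is countable, (c) follows once we show that $\Theta$ is dense.

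{\it Step 6. Computation of $p-p^\circ$.} By \eqref{Pi},
\[
p_t=\sum_{k=1}^tf_k^2-\frac1{N_t}\Big(\sum_{k=1}^tf_k\rho^k\sin(t-k)\theta\Big)^2.
\]
Put $\zeta=\rho e^{-i\theta}$. Define $\eta\in(0,1)$ and $\psi\in(-\frac\pi2,\frac\pi2)$ by $\eta e^{i\psi}=(1-\rho^2)/(1-\zeta^2)$. Since $d(\zeta)=(1-\rho^2)(1-\zeta^2)$, we have, uniformly in $\theta\in J$,
\begin{align*}
\sum_{k=1}^tf_k\rho^k\sin(t-k)\theta&=\mathrm{Im}\frac{e^{it\theta}\zeta}{d(\zeta)}+o(1)=\frac{\rho\eta\sin(t\theta+\psi-\theta)}{(1-\rho^2)^2}+o(1),\\
N_t&=\frac{1-\eta\cos(2t\theta+\psi)}{2(1-\rho^2)}+o(1).
\end{align*}
Thus $p_t=|f|^2-\phi(2t\theta+\psi)+o(1)$, where
\[
\phi(v)\tri\frac{\rho^2\eta^2}{(1-\rho^2)^3}\,\frac{1-\cos(v+\delta)}{1-\eta\cos v},\qquad\delta\tri\psi-2\theta.
\]

Let $w=(1-\sqrt{1-\eta^2})/\eta\in(0,1)$. The Poisson kernel gives
\[
\frac1{1-\eta\cos v}=\frac1{\sqrt{1-\eta^2}}\sum_{k\in\mathbb Z}w^{|k|}e^{ikv}.
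\]
So for $k\ge1$, the $k$th Fourier coefficient of $\phi$ is $-\frac12\gamma\chi w^{k-1}$, where
\[
\gamma\tri\frac{\rho^2\eta^2}{(1-\rho^2)^3\sqrt{1-\eta^2}}>0,\qquad\chi\tri e^{i\delta}(1-we^{-i\delta})^2\ne0.
\]
The Fourier series converges uniformly in $v$ and $\theta\in J$. The functional $\mn_\theta^\circ$ retains only the term $k=0$. At $\theta=\pi j/q$ in lowest terms, $\mn_\theta$ retains all terms with $q\mid k$. Summing these terms gives
\begin{align}
p(\theta)-p^\circ(\theta)=\gamma w^{q-1}\,\mathrm{Re}\,\Omega_q(\theta),\qquad\Omega_q(\theta)\tri\frac{\chi e^{iq\psi}}{1-w^qe^{iq\psi}}\ne0. \label{jump}
\end{align}

{\it Step 7. Density of $\Theta$.} The function $\psi(\theta)=-\arg(1-\rho^2e^{-2i\theta})$ is real analytic, periodic and nonconstant on $\mathbb R$. So $\psi'$ is constant on no interval. Every open subinterval of $J$ therefore contains a point $\theta_0$ with $\psi'(\theta_0)\notin\mathbb Z$.

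Let $q\to\infty$ through the primes, and put $j=\lfloor q\theta_0/\pi\rfloor$. For large $q$, both $j/q$ and $(j+1)/q$ are in lowest terms. Since $\chi$ is continuous and $w^q\to0$ uniformly on $J$,
\[
\frac{\Omega_q(\pi(j+1)/q)}{\Omega_q(\pi j/q)}\longrightarrow e^{i\pi\psi'(\theta_0)}\notin\mathbb R.
\]
For large $q$, the numerator and denominator cannot both be purely imaginary. By \eqref{jump}, one of the two angles belongs to $\Theta$. Both angles tend to $\theta_0$, so $\Theta$ is dense in $J$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm_gain}}
\label{app_gain}

Here $V_t=D_t+\rho^2D_{t+2}$ and $S_t=(D_t,D_{t+1})^T$. Since $D_1=0$, every $D_s$ with odd $s\le t+1$ is a function of $V^{t-1}$. For even $s\ge4$ we have $f_s=0$ and $\E\{D_s|V^{s-1}\}=\hat V_s$. By Lemma~\ref{lem_noise}(c), this variable has norm at most $3\rho^2$, and so does $\E\{D_s|V^{s-2}\}$.

Let the constant gains be $(\Lambda^{(1)},\Lambda^{(2)})$ and $K_{Z_t}=z$. Put $\lambda=\max_i|\Lambda^{(i)}|$ and $I_t=Y_t-\E\{Y_t|Y^{t-1}\}$. Below, $\rho$ is small and all $O(\cdot)$ constants are absolute. For random variables, $O(\cdot)$ refers to $\|\cdot\|$.

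Fix an even $t\ge4$, and put $y=\|X_t\|^2+\|X_{t+1}\|^2$. We claim that
\begin{align}
\log\big(\|I_t\|\,\|I_{t+1}\|\big)\le\frac12\log\frac{27}4+\frac29(y-2)+O(\rho)(1+y). \label{pair}
\end{align}
The claim implies the theorem. Indeed, $H(Y^n)=\frac n2\log(2\pi e)+\sum_t\log\|I_t\|$. Sum \eqref{pair} over even $t$ and use the power constraint. The unpaired terms contribute at most $O(\log n)$, with a constant that may depend on the input. Lemma~\ref{lem_noise}(b) then gives the bound on $C^{fb,o}(1)$. On the other hand, \eqref{thomae} gives $C^{fb}(1)=\log\frac1\rho+\frac14\log8+O(\rho^{1/4})$.

To prove the claim, define the estimation errors
\[
E\tri D_{t+1}-\E\{D_{t+1}|Y^{t-1}\},\qquad E'\tri D_{t+1}-\E\{D_{t+1}|Y^t\}.
\]
Their variances $k$ and $k'$ satisfy $k'\le k\le1$. By \eqref{suff},
\begin{align}
X_t=\Lambda^{(2)}E+Z_t+O(\lambda\rho^2),\qquad X_{t+1}=\Lambda^{(1)}E'+Z_{t+1}+O(\lambda\rho^2). \label{xx}
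\end{align}
The variable $D_t'\tri D_t-\E\{D_t|V^{t-1}\}$ has variance at most one and is independent of $(E,Z_t,X_t)$. We have
\begin{align}
Y_t=X_t+D_t'+O(\rho^2),\qquad\|I_t\|\le\|Y_t\|,\qquad\|I_{t+1}\|\le\|X_{t+1}+E'\|+\rho^2. \label{yy}
\end{align}
We shall also use the following inequality, valid for all $y\ge0$:
\begin{align}
\frac{(2y+5)^2}{12}=\frac{27}4\Big(1+\frac29(y-2)\Big)^2\le\frac{27}4e^{4(y-2)/9}. \label{elem}
\end{align}

{\it Case 1: $\lambda>1/\rho$.} By \eqref{xx}, $\lambda\sqrt{k'}\le\sqrt y+O(\lambda\rho^2)$. Thus $\sqrt{k'}=O(\rho)(1+\sqrt y)$. By \eqref{yy},
\[
\|I_t\|\,\|I_{t+1}\|\le\sqrt{1+\|X_t\|^2}\,\|X_{t+1}\|+O(\rho)(1+y)\le\frac{1+y}2+O(\rho)(1+y).
\]
Since $(1+y)/2\le(2y+5)/\sqrt{12}$, inequality \eqref{elem} gives \eqref{pair}.

{\it Case 2: $\lambda\le1/\rho$.} The errors in \eqref{xx} are now $O(\rho)$. Put
\[
v=(\Lambda^{(2)})^2k,\qquad u=(\Lambda^{(1)})^2k',\qquad s=1+z+v,\qquad y_0=2z+u+v.
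\]
Then $y_0\le y+O(\rho)(1+y)$ and $\|I_t\|\le\sqrt s+O(\rho)$. The coefficient $\Lambda^{(2)}k/s$ has modulus at most one, so
\[
\sqrt{k'}\le\Big\|E-\frac{\Lambda^{(2)}k}{s}Y_t\Big\|\le\sqrt{\frac{1+z}s}+O(\rho).
\]
Also $\|I_{t+1}\|\le\big((\sqrt{k'}+\sqrt u)^2+z\big)^{1/2}+O(\rho)$. Hence
\[
\|I_t\|\,\|I_{t+1}\|\le\sqrt\Psi+O(\rho)(1+y_0),\qquad\Psi\tri\big(\sqrt{1+z}+\sqrt{us}\big)^2+zs\ge1.
\]

It remains to show that $\Psi\le\frac{27}4e^{4(y_0-2)/9}$. Substituting $u=y_0+1-s-z$ gives
\[
\Psi\le2(1+z)+2us+zs=2+2s(y_0+1-s)+z(2-s).
\]
If $s\le2$, use $z\le s-1$ to get $\Psi\le s(2y_0+5-3s)\le(2y_0+5)^2/12$, and apply \eqref{elem}. If $s>2$, then $x\tri y_0-2>-1$, and
\[
\Psi\le2+\frac{(y_0+1)^2}2=\frac{13}2+3x+\frac{x^2}2\le\frac{27}4+3x+\frac23x^2+\frac8{81}x^3\le\frac{27}4e^{4x/9}.
\]
The last step uses that the exponential dominates its cubic Taylor polynomial. This proves \eqref{pair}.

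\end{document}
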